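# Exact conditions for an index in the one-armed bandit process with a covariate

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Bayesian one-armed bandit whose unknown arm is a linear regression on a covariate $X$, under a normal-gamma prior. Liang, Wang and Yi stated that an index determines the optimal selection for every nonincreasing discounting sequence. We replace this statement by two necessary and sufficient conditions. If $X\ne0$ almost surely, an index exists for all priors and all nonincreasing discounting sequences if and only if $|X|$ is constant. The earlier statement therefore fails for every covariate density. An index exists for all covariate distributions, priors and horizons if and only if the first discounting factor is at least the sum of the others, which for geometric discounting means $\rho\le1/2$. The index is unique in both cases. It increases strictly with the horizon in the first case, but it can decrease in the second.

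**Keywords** Bandit process · Bayesian regression · Covariate · Indexability · Optimal strategy

## 1 Introduction

In a one-armed bandit process, a decision-maker chooses repeatedly between an arm with a known mean reward $B$ and an arm with an unknown distribution. Selecting the unknown arm yields both a reward and information for later selections. In the classical theory, a single number summarizes the balance between the two: the unknown arm should be selected when $B$ lies below a break-even value, or index. See Berry and Fristedt (1985) and Gittins (1989), and Yu (2011) for monotonicity properties of this value.

In applications such as clinical trials, a covariate is observed before each selection. Woodroofe (1979) introduced a model in which the covariate shifts the mean of the unknown arm. He showed that the myopic strategy is asymptotically optimal as the geometric discounting factor tends to one, and Sarkar (1991) extended this result. Clayton (1989) considered Bernoulli rewards. Goldenshluger and Zeevi (2009, 2013) obtained minimax regret rates for Woodroofe's model and for linear response models.

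The covariate changes whichever arm is selected, so the unknown arm is restless in the sense of Whittle (1988), and the existence of an index requires proof. Akbarzadeh and Mahajan (2022, Proposition 2) showed that a geometric discounting factor below $1/2$ suffices for restless arms with finitely or countably many states. Hay et al. (2012) gave an example without an index in a different Bayesian problem, that of choosing costly measurements before a terminal decision.

The closest work is that of Liang et al. (2013). Their unknown arm has reward $\beta X+\epsilon$, with unknown slope and error variance. Their Theorem 1 asserts that an index exists at every state, for any covariate density and any nonincreasing discounting sequence with a finite horizon. Their Theorem 2 asserts that the index is nondecreasing in the horizon under truncated geometric discounting. In a regression, however, the information in an observation depends on the covariate, and neither assertion holds in this generality.

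In this paper we find the range of validity of the index characterization. First, we characterize the covariate distributions for which it holds under all nonincreasing discounting sequences. The main difficulty is to show that it fails for every nonconstant $|X|$, however small its range. Second, we characterize the discounting sequences for which it holds under all covariate distributions and horizons. In particular, the general bound $1/2$ for restless arms is attained within normal linear regression. Third, we prove strict monotonicity in the horizon when $|X|$ is constant, without assuming geometric discounting, and show that monotonicity can fail for every geometric discounting factor otherwise. To our knowledge, the two characterizations are new.

Section 2 sets up the model, Section 3 states the results, and Section 4 discusses what remains open. The proofs are in the Appendix.

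## 2 Notations and model formulation

The covariates $X_1,X_2,\ldots$ are independent copies of $X$, with known distribution $F$, and are independent of the parameters and errors. Throughout,
$$E|X|<\infty,\qquad P(X=0)=0 .$$
At time $n$ we observe $X_n$ and select an arm. The known arm has mean reward $B$. The unknown arm gives $\beta X_n+\epsilon_n$, where the errors are independent $N(0,\sigma^2)$ given $(\beta,\sigma)$.

The reward at time $n\le N$ has weight $\rho_n>0$, and $S_n=\sum_{j=n}^N\rho_j$. We allow $N=\infty$ when the weights are summable. A truncated geometric sequence has $\rho_n=\rho^{n-1}$, with $0<\rho<1$ and $N<\infty$.

We write a normal-gamma prior as $d=(m,v,k,q)$, meaning that
$$q/\sigma^2\sim\chi^2_k,\qquad \beta\mid\sigma\sim N(m,v\sigma^2).$$
Here $v,q>0$, and $k>1$ so that expected rewards exist. In the notation of Liang et al. (2013), $d=(\beta^{(0)},1/M,2\mu_0,2\nu_0)$.

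Let $T=T_k$ have the probability density $C_k(1+t^2)^{-(k+1)/2}$, independently of the covariates. Then $\beta$ is distributed as $m+\sqrt{vq}\,T$, and $ET^+=C_k/(k-1)$. Put
$$e(I)=\sqrt{vq}\,\sqrt{\frac{vI}{1+vI}} .$$
By the usual conjugate formulas, the posterior after an observation at $x$ is distributed as
$$d^x=\Big(m+e(x^2)T,\ \frac{v}{1+vx^2},\ k+1,\ q(1+T^2)\Big).\tag{1}$$
After observations at fixed points $x_1,\ldots,x_j$, the posterior mean is distributed as $m+e(\sum x_i^2)T$. Write $P_x\varphi(d)=E\varphi(d^x)$, regarding functions of $m$ as functions of $d$. The operator $P_x$ depends only on $|x|$.

Let $W_n(d)$ be the optimal expected reward from time $n$ onward, before $X_n$ is seen, minus $S_nB$. Then $W_{N+1}=0$ for finite $N$, and the optimality equations are
$$\Delta_n(x,d)=\rho_n(mx-B)+P_xW_{n+1}(d)-W_{n+1}(d),\tag{2}$$
$$W_n(d)=W_{n+1}(d)+E\,\Delta_n^+(X,d).\tag{3}$$
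Here $\Delta_n$ is the advantage of the unknown arm at the state $(x,d)$, and $\Delta_n^\pm=\max\{\pm\Delta_n,0\}$. We state the results for $\Delta=\Delta_1$. Later selections are covered by shifting the discounting sequence. We also use
$$g(\theta)=E(\theta X-B)^+,\qquad c(d)=E_d\,g(\beta).$$
The function $g$ is convex with Lipschitz constant $E|X|$, and $P_xc=c$.

An *index* at $(x,d)$ is a number $B^*$ such that $\Delta\ge0$ for $B\le B^*$ and $\Delta\le0$ for $B\ge B^*$. There is a *reversal* at $(x,d)$ if, for some $B_1<B_2$, we have $\Delta<0$ at $B_1$ and $\Delta>0$ at $B_2$. A reversal means that improving the known arm makes it strictly better to leave that arm, and it rules out an index.

## 3 Main results

An observation at a large value of $|x|$ can replace several later observations. The saving grows with $B$, and it may grow faster than the cost of the present observation. The first theorem shows that any variation in $|X|$ allows this to happen.

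**Theorem 1** *The following are equivalent.*

*(i) $|X|$ is almost surely constant.*

*(ii) For every nonincreasing discounting sequence, every prior $d$ and every $x$ in the support of $F$, the advantage $\Delta(x,d)$ is strictly decreasing in $B$, and there is a unique index.*

*(iii) For every truncated geometric sequence and every prior $d$, an index exists at $(x,d)$ for $F$-almost every $x$.*

*Moreover, suppose that $F$ has unbounded support and $S_2>2\rho_1$. Then for every $k>1$ there is a reversal at some state $(x,(m,v,k,q))$ with $x$ in the support of $F$.*

For a normal covariate, for example, four equally weighted selections suffice for a reversal.

To locate the gap in the earlier argument, apply (2) and (3) twice:
$$\Delta_1=\rho_1(mx-B)-\rho_2(mEX-B)+P_xE\Delta_2^+-E\Delta_2^-+\big[P_xW_3-EP_XW_3\big].$$
This is a version of the two-step identity of Berry (1972). The proof of Lemma 2 in Liang et al. (2013) cancels the two terms in brackets, although they involve observations at different covariates. The cancellation is valid when $|X|=|x|$ almost surely, and their argument then gives weak monotonicity in $B$. Part (ii) adds strictness, so the index is unique even when discounting factors are equal.

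The next theorem leaves the covariate distribution free and restricts the discounting sequence, which need not be monotone.

**Theorem 2** *Let $N\le\infty$.*

*(a) If $\rho_1\ge\sum_{n=2}^N\rho_n$, then for every $F$ and every state, $\Delta$ is strictly decreasing in $B$, and there is a unique index.*

*(b) If $\rho_1<\sum_{2\le n<N}\rho_n$, then for every prior $d$ with $m\ne0$ there are a smooth, everywhere positive covariate density and a value $x$ such that there is a reversal at $(x,d)$.*

*Consequently, given $\rho_1,\rho_2,\ldots$, an index exists for all covariate distributions, all states and all finite horizons if and only if*
$$\rho_1\ge\rho_2+\rho_3+\cdots .$$
*For a summable sequence, the same condition is necessary and sufficient for the infinite horizon.*

Part (a) adapts the known sufficient condition for restless arms. The substance of the theorem is the converse.

We turn to the dependence on the horizon, and write $B_N^*$ for the index with horizon $N$.

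**Theorem 3** *(a) Let $|X|=|x|$ almost surely and $\rho_1\ge\rho_2\ge\cdots$. For every prior,*
$$mx=B_1^*<B_2^*<B_3^*<\cdots .$$
*If the sequence is summable, $B_N^*$ converges to the unique infinite horizon index.*

*(b) Let $F$ and $\rho_1,\rho_2,\rho_3$ be arbitrary, and fix a prior with $m=0$. For every sufficiently small $x\ne0$, there is a $B$ at which the unknown arm is uniquely optimal for $N=2$ and the known arm is uniquely optimal for $N=3$.*

*(c) Let $|X|$ be bounded and nonconstant. There are $\rho<1$, a prior, a point $x$ in the support of $F$, a value $B$ and horizons $N<N'$ with the following property. Under truncated geometric discounting, the unknown arm is uniquely optimal for horizon $N$ and the known arm is uniquely optimal for horizon $N'$.*

**Corollary 1** *Under geometric discounting, an index exists for all covariate densities, states and horizons if and only if $\rho\le1/2$. For each such $\rho$ and a standard normal covariate, there are states with $B_3^*<B_2^*$.*

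*Proof* The condition of Theorem 2 reads $1\ge\rho/(1-\rho)$. The second assertion follows from Theorem 3(b). □

The positive results also apply to Woodroofe's model, where the covariate affects the reward but not the information.

**Corollary 2** *Let the unknown arm give $U_n-\beta+\epsilon_n$, where the observed covariates $U_n$ are independent, identically distributed and integrable. For every normal-gamma prior and every nonincreasing discounting sequence, there is a unique index at each state, and it increases strictly with the horizon.*

*Proof* Take $X\equiv-1$ in Lemma 2 of the Appendix. □

## 4 Conclusion

Liang et al. (2013) generalized Woodroofe's model by allowing an unknown variance, general discounting and a regression slope. The first two extensions preserve the index and its monotonicity in the horizon. The third preserves the index for all priors and nonincreasing discounting sequences only when all covariate values are equally informative. Outside the conditions of Theorems 1 and 2, the optimal strategy is still given by the sign of (2), but a root of $\Delta=0$ need not determine that sign.

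Some questions remain. For a single finite horizon, the two conditions of Theorem 2 differ by the term $\rho_N$. Our reversals for a prescribed bounded covariate use $k$ close to one, and we do not know whether they occur for every fixed $k$. Theorem 3 does not settle monotonicity in the horizon at points of the support when that support is unbounded and excludes zero. Finally, covariates with an atom at zero need separate treatment, since an observation at zero is informative about $\sigma$ alone.

## Appendix: Proofs of results

We begin with elementary properties of the value function.

**Lemma 1** *(a) We have $W_n\le P_xW_n$ and*
$$S_n\,g(m)\le W_n(d)\le\sum_{j=n}^N\rho_j\,Eg\big(m+e(X_n^2+\cdots+X_{j-1}^2)T\big)\le S_n\,c(d).$$

*(b) As functions of $B$, both $W_n$ and $P_xW_n$ are convex, have slopes in $[-S_n,0]$, and tend to zero as $B\to\infty$. Also, $\Delta\to\pm\infty$ as $B\to\mp\infty$.*

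*(c) Replace $X$ by $X+tG$, where $G$ is an independent standard normal variable. For fixed $k$ and $N$, the functions $W_n$ and $\Delta_n$ are jointly continuous in $(x,m,v,q,B,t)$, and also in the weights if $N<\infty$.*

*Proof* An extra observation can be ignored, so $W_n\le P_xW_n$. Selecting the unknown arm when $mX_j>B$, without updating $m$, yields $S_ng(m)$. If all earlier responses were revealed regardless of the selections, the myopic strategy would be optimal and would yield the sum in (a). The last inequality is Jensen's.

For (b), the value of each strategy is affine in $B$ with slope in $[-S_n,0]$, and $c\to0$ as $B\to\infty$. Moreover, by (a),
$$0\le P_xW_2-W_2\le S_2\{c-g(m)\}\le S_2\,E|X|\,E_d|\beta-m| ,$$
and this bound does not depend on $B$.

For finite $N$, (c) follows from (1)–(3) by backward induction and dominated convergence. Indeed, (a) bounds $W_{n+1}(d^x)$ by a multiple of $1+|T|$, and $|\Delta_n(x,d)|$ by a multiple of $1+|x|$, locally uniformly in the parameters. For $N=\infty$, truncation at $N'$ changes $W_n$ and $P_xW_n$ by at most $c(d)\sum_{j>N'}\rho_j$, so the truncations converge locally uniformly. □

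In particular, strict monotonicity of $\Delta$ in $B$ gives a unique index.

The next lemma treats equally informative covariates, and allows a known offset in the reward. Equations (2) and (3) and Lemma 1 carry over, with $u+mx$ in place of $mx$ and $g(\theta)=E(U+\theta X-B)^+$.

**Lemma 2** *Let the unknown arm give $U_n+\beta X_n+\epsilon_n$, where the observed pairs $(U_n,X_n)$ are independent, identically distributed and integrable, and $|X_n|=b>0$. Let the discounting sequence be nonincreasing. At every state $(u,x,d)$ with $|x|=b$, the advantage is strictly decreasing in $B$ and strictly increasing in $N$.*

*Proof* Write $P=P_b$ and $\Delta_n=\rho_n\{u+mx+\gamma_n(d)\}$, where
$$\gamma_n=-B+(PW_{n+1}-W_{n+1})/\rho_n\ge-B .$$
Define two operators, neither depending on $B$, by
$$\Psi\gamma(d)=E\{U+mX+\gamma(d)\}^+,\qquad Q\gamma=\gamma-\Psi\gamma+P\Psi\gamma .$$
By (3), $W_{n+1}=W_{n+2}+\rho_{n+1}\Psi\gamma_{n+1}$. Hence, with $\alpha_n=\rho_{n+1}/\rho_n\in(0,1]$,
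$$\gamma_n=-(1-\alpha_n)B+\alpha_nQ\gamma_{n+1},\qquad n<N.\tag{4}$$

Both $\Psi\gamma(d)$ and $\gamma(d)-\Psi\gamma(d)$ are nondecreasing in $\gamma(d)$, so $Q$ preserves order. Suppose that $\gamma<\tilde\gamma$ everywhere and that $\tilde\gamma$ is bounded below. Then $\Psi\gamma<\Psi\tilde\gamma$ wherever $\Psi\tilde\gamma>0$. This set has positive probability under $P$, because the next posterior mean has full support. Thus $Q\gamma<Q\tilde\gamma$ everywhere.

For finite $N$ we have $\gamma_N=-B$, and (4) shows inductively that each $\gamma_n$ is strictly decreasing in $B$. For $N=\infty$, each $\gamma_n$ is nonincreasing in $B$ by passage to the limit. Summability gives an $n$ with $\alpha_n<1$. The corresponding $\gamma_n$ is strictly decreasing by (4), and hence so is $\gamma_1$.

Raising the horizon from $N$ to $N+1$ changes $\gamma_N$ from $-B$ to $-B+\alpha_N(Pg-g)$. This is a strict increase everywhere, since $g$ is convex and not affine and the next posterior mean has full support. By (4), $\gamma_1$ increases strictly. □

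The next three lemmas concern a bounded covariate with nonconstant $|X|$. Let $a$ and $b$ be the smallest and largest points of the support. After changing the signs of $X$ and $\beta$ if necessary, we may assume $|a|\le b$. Then $P(|X|<b)>0$. Put
$$\kappa(\theta)=B-\max\{\theta a,\theta b\}.$$
This is the least cost of an observation when the slope is $\theta$, and $g(\theta)=0$ whenever $\kappa(\theta)\ge0$.

Let $V_n$ denote $W_1$ for $n$ selections of weight one, and let $R_n=nc-V_n\ge0$. Thus $R_n$ is the least expected total loss when selecting the known arm loses $(\beta X-B)^+$ and selecting the unknown arm loses $(B-\beta X)^+$.

Fix $B$, $1<k<11/10$ and $s,\lambda>0$, and consider
$$d_\eta=(-1,\ s^2/\eta^2,\ k,\ \eta^2),\qquad n=\lceil\lambda\eta^{-k-1}\rceil,\qquad \eta\downarrow0 .$$
Under $d_\eta$ we have $\sigma=\eta\tau$, where $\tau^{-2}\sim\chi_k^2$ and $E\tau<\infty$, and $\beta\mid\tau\sim N(-1,s^2\tau^2)$. Hence $\beta$ is distributed as $\Theta=-1+sT$, and $c=Eg(\Theta)$ does not depend on $\eta$. The horizon is chosen so that, after one observation, the value of a second is comparable with its cost. Define
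$$A=C_{k+1}(1+T^2)^{(k+1)/2}\int_{-\infty}^{\infty}\frac{g(\theta)}{|\theta-\Theta|^{k+2}}\,d\theta\ \in(0,\infty].$$

**Lemma 3** *For each $x\ne0$,*
$$\lim_{\eta\downarrow0}P_xR_n(d_\eta)=r(x):=E\min\{\kappa(\Theta)^+,\ \lambda|x|^{-k-1}A\}.$$

*Proof* Let $d_1=(m_1,v_1,k+1,q_1)$ be the posterior after an observation at $x$, represented as in (1). Then $m_1\to\Theta$, $|m_1|\le1+s|T|$, $v_1\uparrow x^{-2}$ and $q_1=\eta^2(1+T^2)$. Also,
$$c(d_1)=C_{k+1}(v_1q_1)^{(k+1)/2}\int\frac{g(\theta)\,d\theta}{\{v_1q_1+(\theta-m_1)^2\}^{(k+2)/2}} .$$
If $\kappa(\Theta)>0$, then $g$ vanishes near $\Theta$, and $nc(d_1)\to\lambda|x|^{-k-1}A$. Otherwise $\kappa(m_1)^+\to0$. By dominated convergence,
$$Z:=\min\{\kappa(m_1)^+,\,nc(d_1)\}\quad\text{satisfies}\quad EZ\to r(x).$$

For the lower bound, start from $d_1$. Until its first selection of the unknown arm, a strategy sees only covariates. That selection has conditional expected gain at most $-\kappa(m_1)$ over the known arm, and the later selections together gain at most $nc(d_1)$. Hence $V_n(d_1)\le\{nc(d_1)-\kappa(m_1)\}^+$. Together with $R_n\ge0$, this gives $R_n(d_1)\ge Z$.

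For the upper bound, fix $\zeta>0$ and use the following strategy. If $nc(d_1)\le\kappa(m_1)^+$, always select the known arm. The conditional expected loss is then $Z$. Otherwise, proceed in three phases, stopping when the $n$ rounds are exhausted. Unconditional expectations below are under $d_\eta$, and constants do not depend on $\eta$.

*Phase 1.* Select the known arm until the current covariate satisfies
$$m_1X-B\ge-\kappa(m_1)^+-\zeta|m_1|,$$
and select the unknown arm in that round. Each round ends the phase with probability at least
$$p=\min\{P(X\le a+\zeta),\,P(X\ge b-\zeta)\}>0 .$$
In the waiting rounds, $m_1X<B$. The expected loss in this phase, given $d_1$, is therefore at most
$$\kappa(m_1)^++\zeta|m_1|+bp^{-1}E_{d_1}|\beta-m_1| .$$
The first term equals $Z$. The last has expectation $O(\eta)$, since $E|\beta-m_1|\le E\sigma/|x|$.

Let $d_2$, with mean $m_2$, be the posterior at the end of this phase. Put $w=(E_{d_2}|\beta-m_2|^3)^{1/3}$, with $w=0$ if the phase is not completed. Since $k+2>3$, $w$ is a fixed finite multiple of $E_{d_2}|\beta-m_2|$. The parameter $v$ never increases, so $Ew=O(\eta)$ as before.

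*Phases 2 and 3.* Put
$$\xi=\eta^{1/10},\qquad K=\lceil\xi^{-3}\rceil,\qquad \delta=w(n/K)^{1/3}.$$
In a given round, let $\ell_0$ and $\ell_1$ be the conditional expected losses of the known and unknown arms. In Phase 2, act myopically if $|X|<\xi$. If $|X|\ge\xi$, select the unknown arm exactly when $\ell_1\le\delta$. After $K$ such selections with $|X|\ge\xi$, enter Phase 3 and act myopically in all remaining rounds.

Consider first the rounds of Phase 2 with $|X|\ge\xi$. Given the history, including the current covariate, let $H$ and $H'$ be independent copies of $\beta X-B$. With conditional expectations throughout,
$$\ell_0\ell_1^2\le E\big[H^+(H'^-)^2\big]\le E|H-H'|^3\le8b^3E|\beta-m_2|^3 .$$
The known arm is selected only when $\ell_1>\delta$. Given the history at the end of Phase 1, these rounds therefore have total expected loss at most
$$K\delta+8b^3nw^3/\delta^2=(1+8b^3)\,w\,n^{1/3}K^{2/3}.$$
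Its expectation is $O(\eta^{1-(k+1)/3-1/5})=o(1)$.

It remains to bound the myopic rounds. Let $\hat m_t$ and $\hat v_t$ be the posterior parameters in round $t$. Then $\beta-\hat m_t=\sigma\sqrt{\hat v_t}\,G_t$, where $G_t$ is standard normal and independent of $\sigma$. A myopic selection loses only if $B/X_t$ lies between $\beta$ and $\hat m_t$, and it then loses $|X_t|\,|\beta-B/X_t|$.

For deterministic bounds $\bar x$ and $\bar v$, put $L=\log(1/\eta)$ and $h=\sigma\sqrt{\bar v}\,L$. On the event $\{|X_t|\le\bar x,\ \hat v_t\le\bar v\}$, the myopic loss is at most
$$\bar x\Big[h\,\mathbf 1\{|\beta-B/X_t|\le h\}+\sigma\sqrt{\bar v}\,|G_t|\,\mathbf 1\{|G_t|>L\}\Big].$$
Given $\sigma$ and $X_t$, the density of $\beta$ is at most $1/(2s\tau)$. The last display thus has expectation at most
$$\bar x\,E\tau\,\big[\bar v\eta^2L^2/s+\sqrt{\bar v}\,\eta\exp(-L^2/2)\big].$$
In Phase 2 take $(\bar x,\bar v)=(\xi,x^{-2})$. In Phase 3 take $(\bar x,\bar v)=(b,\xi)$, which is valid because $\hat v_t\le1/(K\xi^2)$. The myopic rounds have total expected loss
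$$O(n\xi\eta^2L^2)=O(\eta^{11/10-k}L^2)=o(1).$$

Altogether, $P_xR_n(d_\eta)\le EZ+\zeta(1+sE|T|)+o(1)$. Letting $\zeta\downarrow0$ completes the proof. □

The limit in Lemma 3 determines the first selection. For $0<|x|\le b$ put $D(x)=r(x)-r(b)\ge0$, and let
$$J=E\{b-X-D(X)\}^+ .$$

**Lemma 4** *Consider $n+1$ selections of weight one. For all sufficiently small $\eta$, the advantage $\Delta(b,d_\eta)$ is positive if $J<c$ and negative if $J>c$.*

*Proof* We first show that
$$V_n/n\le V_{n+1}-V_n\le c.\tag{5}$$
The upper bound holds because the first $n$ rounds gain at most $V_n$ and the last gains at most $c$. For the lower bound, follow an optimal strategy for $n$ rounds and then act myopically. The sequence $g(\hat m_t)$ is a submartingale, so each of the first $n$ rounds gains at most $Eg(\hat m_{n+1})$. This is exactly the expected gain of the last round, and (5) follows.

Selecting the unknown arm first and using Lemma 1(a) gives
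$$V_n(d_\eta)\ge-EX-B+(n-1)\,Eg\big(-1+e(X^2)T\big).$$
The last expectation tends to $c$. Hence, by (3) and (5),
$$E\Delta^+(X,d_\eta)=V_{n+1}(d_\eta)-V_n(d_\eta)\to c .$$
On the other hand,
$$\Delta(x,d_\eta)-\Delta(b,d_\eta)=b-x-P_xR_n+P_bR_n\le2b+P_bR_n .$$
Lemma 3 and bounded convergence give
$$E\{\Delta(X,d_\eta)-\Delta(b,d_\eta)\}^+\to J .$$
If $\Delta(b,d_\eta)\le0$ along a sequence $\eta\downarrow0$, comparing the two limits gives $c\le J$. If $\Delta(b,d_\eta)\ge0$ along such a sequence, it gives $c\ge J$. □

We now choose the parameters, showing the dependence on $B$ and $\lambda$ in the notation.

**Lemma 5** *Let $B_1=-a$ and $B_2=1-a$. There are $k\in(1,11/10)$, $s>0$ and $0<\lambda<\lambda'$ such that*
$$J(B_1,\lambda)>c(B_1),\qquad J(B_2,\lambda)<c(B_2),\qquad J(B_2,\lambda')>c(B_2).$$

*Proof* At $B_2$ we have $\kappa(-1)=1$, so $g$ vanishes near $-1$, and
$$\psi=C_2\int g(\theta)\,|\theta+1|^{-3}d\theta\in(0,\infty).$$
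Take $\lambda=b^2/(2\psi)$. With $T_1$ a standard Cauchy variable, put
$$D_0(x)=E\Big[\min\Big\{1,\frac{b^2(1+T_1^2)}{2x^2}\Big\}-\min\Big\{1,\frac{1+T_1^2}{2}\Big\}\Big].$$
This is positive for $0<|x|<b$ and zero for $|x|=b$. We can therefore fix $c_0$ with
$$E\{b-X-D_0(X)\}^+<c_0<E(b-X).\tag{6}$$

Define $s=s(k)$ by $s\,E|X|\,ET_k^+=c_0$, and let $k\downarrow1$. Then $s\to0$. Using quantile functions, we may assume that $T_k\to T_1$ almost surely, so that $\Theta\to-1$. For $B\in\{B_1,B_2\}$, the variable $B+X$ is bounded and nonnegative. Hence
$$c(B)=c_0-E\min\{(sT_kX)^+,\,B+X\}\to c_0.\tag{7}$$

At $B_2$, we have $\kappa(\Theta)\to1$ and $A\to\psi(1+T_1^2)$ almost surely. The difference of the two minima defining $D(x)$ is nonnegative, so Fatou's lemma gives $\liminf D(x)\ge D_0(x)$. The integrand of $J$ is bounded by $2b$, and so (6) yields
$$\limsup_{k\downarrow1}J(B_2,\lambda)<c_0.\tag{8}$$

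At $B_1$, we have $\kappa(-1)=0$ and hence $\kappa(\Theta)^+\le b|\Theta+1|$. Since $P(X>0)>0$, there are $\alpha,\theta_0>0$ with $g(\theta)\ge\alpha\theta$ for $\theta\ge\theta_0$. Restricting the integral in $A$ to $\theta\ge\theta_0+|\Theta|$, where $|\theta-\Theta|\le2\theta$, gives
$$A\ge\frac{\alpha\,C_{k+1}}{k\,2^{k+2}}\Big(\frac{|\Theta+1|}{s}\Big)^{k+1}(\theta_0+|\Theta|)^{-k}.$$
Fix $\zeta>0$. On the event $|\Theta+1|\ge\zeta$, this is at least $\alpha_\zeta s^{-k-1}|\Theta+1|$, with $\alpha_\zeta>0$ independent of $k\in(1,11/10)$. For $k$ close to one, both minima defining $D(x)$ therefore equal $\kappa(\Theta)^+$ on this event. Off the event they differ by at most $b\zeta$. Thus $D\to0$ uniformly, and
$$J(B_1,\lambda)\to E(b-X)>c_0.\tag{9}$$

By (6)–(9), we can fix $k$ so that the first two inequalities of the lemma hold and $c(B_2)<E(b-X)$. Keep $k$ and $s$ fixed, and replace $\lambda$ by $\lambda'\to\infty$. Since $A>0$, we have $r(x)\to E\kappa(\Theta)^+$ for every $x\ne0$. Hence $J(B_2,\lambda')\to E(b-X)$, which gives the third inequality. □

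*Proof (of Theorem 1)* Lemma 2 with $U=0$ shows that (i) implies (ii), and clearly (ii) implies (iii).

Next we prove the last assertion. Let $|x|\to\infty$ in the support of $F$, and take
$$d=(-y/x,\ 1/|x|,\ k,\ |x|),$$
with $y$ to be chosen. Then $m\to0$ and $vq=1$. Also $e(x^2)\to1$, whereas $e(I)\to0$ for each fixed $I$. Lemma 1(a) and dominated convergence give $W_2(d)\to S_2g(0)$. The bounds $S_2P_xg\le P_xW_2\le S_2c$ give $P_xW_2(d)\to S_2Eg(T)$. Therefore, for every $B$,
$$\Delta(x,d)\to-\rho_1y+\Gamma(B),\qquad \Gamma(B)=-\rho_1B+S_2\{E(TX-B)^+-(-B)^+\}.$$
For $B\le0$ the expression in braces equals $E(B-TX)^+$. Its left derivative at zero is $P(TX<0)=1/2$. If $S_2>2\rho_1$, there is thus a $B_1<0$ with $\Gamma(B_1)<\Gamma(0)$. Choose $\rho_1y$ strictly between these two values. For large $|x|$, there is a reversal between $B_1$ and $0$.

Finally, suppose that (i) fails. If the support is unbounded, we have just found a reversal at one of its points for four selections of weight one. If it is bounded, Lemmas 4 and 5 give a reversal at $(b,d_\eta)$ for $n+1$ selections of weight one. By Lemma 1(c), either reversal persists for a truncated geometric sequence with $\rho$ close to one, and throughout a neighborhood of the covariate value. That neighborhood has positive probability, so (iii) fails. □

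*Proof (of Theorem 2)* For (a), write
$$\Delta=\rho_1mx-(\rho_1-S_2)B-(W_2+S_2B)+P_xW_2 .$$
By Lemma 1(b), each term, taken with its sign, is nonincreasing in $B$. Suppose that $\Delta$ is constant on an interval. Then so is $P_xW_2$. Being convex and nonincreasing with limit zero, $P_xW_2$ vanishes on that interval, and so does $W_2$ by Lemma 1(a). But then $\Delta=\rho_1(mx-B)$ there, a contradiction.

For (b), let $K>1$, and let $X$ equal $1$ with probability $1-1/K$ and $K^2$ with probability $1/K$. Put $B=Kz$ with $z\ge0$, and $w_n^K=W_n/K$. We have
$$g(\theta)/K=(1-1/K)(\theta/K-z)^++(\theta-z/K)^+ .$$
This function is 2-Lipschitz, is at most $2|\theta|$, and tends to $\theta^+$ as $K\to\infty$. By Lemma 1(a), $w_n^K$ and every $P_xw_n^K$ lie in $[0,2S_nE_d|\beta|]$. The optimality equations become
$$\begin{aligned}w_n^K={}&(1-1/K)\max\{w_{n+1}^K,\ \rho_n(m/K-z)+P_1w_{n+1}^K\}\\&+K^{-1}\max\{w_{n+1}^K,\ \rho_n(mK-z)+P_{K^2}w_{n+1}^K\}.\end{aligned}$$
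For finite $N$, backward induction and dominated convergence show that $w_n^K\to w_n$ at every prior, where $w_{N+1}=0$ and
$$w_n=\rho_nm^++\max\{w_{n+1},\ P_1w_{n+1}-\rho_nz\}.\tag{10}$$
The convergence and (10) extend to $N=\infty$, because the error from truncation at $N'$ is at most $2E_d|\beta|\sum_{j>N'}\rho_j$, uniformly in $K$. Each $w_n$ is convex in $z$, with slopes in $[-S_n,0]$.

At every prior, $P_1m^+>m^+$. Hence at $z=0$,
$$w_n=\sum_{j=n}^N\rho_jP_1^{\,j-n}m^+,\qquad\text{and}\qquad P_1w_{n+1}>w_{n+1}\quad(n<N).$$
For each prior and each $n<N$, the second term thus attains the maximum in (10) for all small $z$. By bounded convergence, the right derivatives at $z=0$ satisfy
$$w_n'=-\rho_n+P_1w_{n+1}',\qquad n<N .$$
For finite $N$ we have $w_N'=0$, and for infinite $N$ we have $|w_n'|\le S_n\to0$. In both cases,
$$w_2'=-\sum_{2\le n<N}\rho_n .$$

Now take the given prior and $x=-Ky/m$, with $y>0$. The bounds $S_2P_xg\le P_xW_2\le S_2c$ give $P_xw_2^K\to S_2E_d\beta^+$. Therefore
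$$\Delta/K\to-\rho_1y+\Gamma(z),\qquad \Gamma(z)=-\rho_1z+S_2E_d\beta^+-w_2(d;z).$$
Here $\Gamma(0)\ge0$ by Jensen's inequality, and $\Gamma'(0+)>0$ by hypothesis. Choose $z,y>0$ with $\Gamma(0)<\rho_1y<\Gamma(z)$. For large $K$, there is a reversal between $B=0$ and $B=Kz$. By Lemma 1(c), it persists when $X$ is replaced by $X+tG$ with small $t>0$. This covariate has a smooth, everywhere positive density.

For the final assertions, note that if $\rho_1<\sum_{n\ge2}\rho_n$, then (b) applies to all large finite $N$, and to $N=\infty$ in the summable case. Otherwise (a) applies to every $N$. □

*Proof (of Theorem 3)* The inequalities in (a) follow from Lemma 2. For a summable sequence, the advantages converge pointwise to the infinite horizon advantage. That function is strictly decreasing in $B$, so the roots converge to its root.

For (b), put $B=z|x|$ with $z>0$, and let $x\to0$. Note that $e(x^2)\sim v\sqrt q\,|x|$. For $N=2$,
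$$\Delta=-\rho_1B+\rho_2Eg\big(e(x^2)T\big)\ge\rho_2\,e(x^2)\,E|X|\,ET^+-(\rho_1+\rho_2)B .$$
Fix $z$ so small that this is positive for all small $x\ne0$.

For $N=3$, equations (2) and (3) give, at every prior,
$$W_2=\rho_2(mEX-B)+\rho_3EP_Xg+E\Delta_2^-(X,\cdot).$$
Since $g$ is Lipschitz and the posterior mean is a martingale,
$$P_xW_2(d)-W_2(d)\le\rho_3\,E|X|\,E|T|\ E\{e(x^2+X^2)-e(X^2)\}+E\Delta_2^-(X,d^x).\tag{11}$$
The function $e$ is increasing and concave, with $e(0)=0$. The difference in braces is therefore at most $e(x^2)=O(|x|)$, and it is $O(x^2)$ for each fixed $X\ne0$. By dominated convergence, the first term on the right of (11) is $o(|x|)$.

For the second term, Lemma 1(a) gives
$$\Delta_2^-(X,d^x)\le\rho_2\{e(x^2)|TX|+B\},$$
which is at most a constant multiple of $|x|(1+|TX|)$. Fix $T$ and $X\ne0$. As $x\to0$, we have $B\to0$ and $d^x\to(0,v,k+1,q(1+T^2))$. At this limit, $\Delta_2=\rho_3P_Xg>0$. By Lemma 1(c), $\Delta_2^-(X,d^x)$ is eventually zero, so the second term is also $o(|x|)$ by dominated convergence. Thus, for $N=3$,
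$$\Delta=-\rho_1z|x|+o(|x|)<0 .$$

For (c), use the parameters of Lemma 5, the value $B=B_2$ and the state $(b,d_\eta)$. Take
$$N=\lceil\lambda\eta^{-k-1}\rceil+1,\qquad N'=\lceil\lambda'\eta^{-k-1}\rceil+1 .$$
For small $\eta$ and weights equal to one, Lemma 4 shows that the advantage is positive for horizon $N$ and negative for horizon $N'$. By Lemma 1(c), both inequalities persist for $\rho$ close to one. □
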